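# Flows of Strang's Type and the Isomorphic Type of Sobolev Spaces on Plane Domains

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Strang [16] carried the max-flow min-cut theorem over to a plane domain with distributed sources, and Muku and Yamasaki [9] proved the corresponding theorem on an infinite network. In the last section of [9] the capacity constraint is replaced by a quadratic cost. The problem then lives in a Hilbert space, and the best flow depends linearly on the sources. We ask how much of this survives, in the plane, when the cost is a $q$-th power. This leads to the question whether the Sobolev space $W^{1,p}(\Omega)$ of a bounded plane domain is isomorphic to $L^p$. For $1<p<\infty$, $p\ne2$, we shall show that it always is when $\Omega$ is finitely connected, and that in general it is not.

Throughout, $1<p<\infty$ and $1/p+1/q=1$. As in [9], a network $N=\{G,r\}$ consists of a countable, connected, locally finite graph $G=\{X,Y,K\}$ without self-loops and a positive function $r$ on $Y$. Here $X$ is the set of nodes, $Y$ the set of arcs and $K$ the incidence matrix. Let $L(X)$ be the set of real functions on $X$, and $L_0(X)$ the set of those with finite support. We call $c=r^{1-p}$ the weight, and put

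$$\delta u(y)=\sum_{x\in X}K(x,y)u(x),\qquad \|u\|_p=\Big(\sum_{y\in Y}c(y)|\delta u(y)|^p\Big)^{1/p}.$$

Denote by $D_p(N)$ the space of all $u$ with $\|u\|_p<\infty$, modulo constants. For $f\in L_0(X)$ with sum zero, the flow problem is:

(1.1) Find $|f|_q=\inf\{(\sum_y r(y)|w(y)|^q)^{1/q};\ w\in L_0(Y),\ \sum_yK(\cdot,y)w(y)=f\}$.

By Hölder's inequality and its converse, $\|\cdot\|_p$ is the norm dual to $|\cdot|_q$.

We say that a Banach space $Z$ is $\Lambda$-complemented in $Z'$ if there are operators $A:Z\to Z'$ and $B:Z'\to Z$ with $BA=\mathrm{id}$ and $\|A\|\|B\|\le\Lambda$. Let $\gamma_p(Z)$ be the infimum of the $\Lambda$ for which $Z$ is $\Lambda$-complemented in some $L^p$-space. Suppose that on a finite network a linear rule $f\mapsto w_f$ solves Problem (1.1) within a factor $\Lambda$. Its transpose is a left inverse of $\delta$, so that $\gamma_p(D_p(N))\le\Lambda$.

For a domain $\Omega\subset R^2$, let $D_p(\Omega)$ be the space of all $U\in W^{1,p}_{\rm loc}(\Omega)$ with $\nabla U\in L^p$, modulo constants. We identify it with the closed subspace of gradients in $L^p(\Omega;R^2)$. The sources and the boundary flux of a flow $w\in L^q(\Omega;R^2)$ are recorded by the functional $U\mapsto\int w\cdot\nabla U$. A bounded projection onto $D_p(\Omega)$ is therefore the same thing as a linear rule which solves the continuous form of (1.1) within a constant factor.

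Our results are the following.

THEOREM 1.1. *There is a bounded domain $\Omega\subset R^2$ such that, for every $p\in(1,\infty)$ with $p\neq2$, neither $W^{1,p}(\Omega)$ nor $D_p(\Omega)$ is isomorphic to a complemented subspace of an $L^p$-space. Away from one point, its boundary is a locally finite union of segments and circular arcs.*

THEOREM 1.2. *Let $\Omega\subset R^2$ be a bounded finitely connected domain and let $1<p<\infty$. Then:*

(i) *$D_p(\Omega)$ is complemented in $L^p(\Omega;R^2)$. If $\Omega$ is simply connected, the norm of the projection is bounded in terms of $p$ alone.*

(ii) *$W^{1,p}(\Omega)$ is isomorphic to $L^p(0,1)$. In particular it has an unconditional basis.*

The isomorphism with $L^p$ is classical for extension domains, and it fails for $p=1$ even on a square; see the survey of Pełczyński and Wojciechowski [12]. Theorem 1.2 assumes no regularity of the boundary. The closest earlier result of this kind known to us is that of Roginskaya and Wojciechowski [13]: $W^{1,1}(\Omega)$ has the bounded approximation property for every bounded simply connected plane domain. The projection in (i) cannot in general be the Helmholtz projection, which is unbounded for large $p$ already on a polygon with a re-entrant corner (cf. [7]).

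In Section 2 we construct planar networks with large $\gamma_p$, and in Section 3 we turn them into the domain of Theorem 1.1. Section 4 gives a linear extension theorem for planar networks, which is used in Section 5 to prove Theorem 1.2.

## 2. Planar networks which are far from $L^p$

Let $n,M\ge2$ be integers, let $\lambda>0$, and let $\mu_1,\dots,\mu_M$ satisfy

(2.1) $\quad 0<\mu_j\le M^{-4}\mu_{j+1}$ for $j<M$.

Denote by $Z_p$ the space of real $n\times M$ matrices with the norm

$$\|z\|=\max\Big\{\lambda\Big(\sum_{i,j}z_{ij}^2\Big)^{1/2},\ \Big(\sum_i\Big(\sum_j\mu_j^2z_{ij}^2\Big)^{p/2}\Big)^{1/p}\Big\}.$$

Norms of this kind go back to Rosenthal [14]; see also [1]. We consider the condition

(2.2) $\quad$ every $\mu_j$ lies strictly between $\lambda$ and $\lambda':=\lambda n^{1/2-1/p}$.

If $p\ne2$ and the $\mu_j$ are given, it can be met by a suitable choice of $\lambda$ and $n$.

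LEMMA 2.1. *Under (2.1) and (2.2), $\gamma_p(Z_p)\ge\frac13M^{|1/2-1/p|}$.*

PROOF. Put $\alpha_j=\max(\lambda,\mu_j)$ and $\tau_j=\max(\lambda',\mu_j)/\alpha_j$. Then $\tau_j=\lambda'/\mu_j$ if $p>2$, and $\tau_j=\mu_j/\lambda$ if $p<2$. Hence for $j\ne l$ one of the ratios $\tau_j/\tau_l$, $\tau_l/\tau_j$ is at most $M^{-4}$.

Let $e_{ij}$ be the unit matrices and $e^*_{ij}$ the coordinate functionals. The norm is unchanged when signs of entries are changed. On a single row it equals $(\sum_j\alpha_j^2z_{ij}^2)^{1/2}$. For a single column, a direct calculation and Hölder's inequality give

$$\Big\|\sum_ie_{ij}\Big\|=n^{1/p}\alpha_j\tau_j,\qquad \Big\|\sum_ie^*_{ij}\Big\|\le \frac{n^{1/q}}{\alpha_j\tau_j}.$$

Let $A:Z_p\to L^p$ and $B:L^p\to Z_p$ satisfy $BA=\mathrm{id}$, $\|A\|=1$ and $\|B\|=\Lambda$. Put

$$f_{ij}=Ae_{ij}/\alpha_j,\qquad g_{ij}=\alpha_jB^*e^*_{ij}.$$

Then $\int f_{ij}g_{ij}=1$, $\|f_{ij}\|_{L^p}\le1$ and $\|g_{ij}\|_{L^q}\le\Lambda$. By Khintchine's inequality, $\|(\sum h_k^2)^{1/2}\|\le\sqrt2\max_\pm\|\sum\pm h_k\|$ in $L^p$ and in $L^q$. Applying this to rows and to columns, we obtain

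(2.3) $\quad\|(\sum_jf_{ij}^2)^{1/2}\|_{L^p}\le\sqrt{2M},\qquad \|(\sum_jg_{ij}^2)^{1/2}\|_{L^q}\le\Lambda\sqrt{2M}$,

(2.4) $\quad\|(\sum_if_{ij}^2)^{1/2}\|_{L^p}\le\sqrt2\,n^{1/p}\tau_j,\qquad \|(\sum_ig_{il}^2)^{1/2}\|_{L^q}\le\sqrt2\,\Lambda n^{1/q}/\tau_l$.

Put $I(j,l)=n^{-1}\sum_i\int|f_{ij}g_{il}|$. Hölder's inequality gives $I(j,l)\le\Lambda$, and (2.4) gives $I(j,l)\le2\Lambda\tau_j/\tau_l$. Therefore

(2.5) $\quad I(j,l)I(l,j)\le2\Lambda^2M^{-4}$ for $j\neq l$.

By expanding the square of the left hand side, we see that pointwise

$$\sum_j|f_{ij}g_{ij}|\le\Big(\sum_jf_{ij}^2g_{ij}^2\Big)^{1/2}+\sum_{j\ne l}|f_{ij}g_{il}|^{1/2}|f_{il}g_{ij}|^{1/2}.$$

Integrate this and average over $i$. The left hand side gives at least $M$. By Schwarz's inequality and (2.5), the last sum gives at most $\sqrt2\Lambda$. If $p>2$, we estimate the remaining term by

$$\big\|\max_j|f_{ij}|\big\|_{L^p}\Big\|\Big(\sum_jg_{ij}^2\Big)^{1/2}\Big\|_{L^q}\le M^{1/p}\Lambda\sqrt{2M}.$$

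If $p<2$, we exchange the roles of $f$ and $g$ and get $M^{1/q}\Lambda\sqrt{2M}$. In both cases

$$M\le\sqrt2\Lambda\,(M^{1-|1/2-1/p|}+1),$$

and the assertion follows.

Next we realize $Z_p$ in a planar network. The graph is a recursive diamond graph (cf. [10]) to which rungs are added. For the relation between diamond graphs and martingales, see [11].

LEMMA 2.2. *Given $p$ and $M$, there are numbers $\mu_j$ satisfying (2.1) with the following property. For all $n$ and $\lambda$, there is a finite planar network $N$ without multiple arcs such that $Z_p$ is $C$-complemented in $D_p(N)$. Here $C$ depends only on $p$.*

PROOF. The letter $C$ will denote constants depending only on $p$. Put $k_j=(2M^4)^j$. For an integer $m>k_M$, put

$$\xi_j=\pi k_j/m,\qquad\mu_j=2\sin(\xi_j/2),$$
$$\varphi_j(a)=\sqrt2\cos\big(\xi_j(a-\tfrac12)\big),\qquad\psi_j(a)=\sqrt2\sin(\xi_ja).$$

Since $2\xi_j/\pi\le\mu_j\le\xi_j$, (2.1) holds. The $\varphi_j$ are orthonormal for the uniform probability on $\{1,\dots,m\}$. We have $\psi_j(0)=\psi_j(m)=0$ and

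(2.6) $\quad\varphi_j(a+1)-\varphi_j(a)=-\mu_j\psi_j(a),\qquad\psi_j(a)-\psi_j(a-1)=\mu_j\varphi_j(a)$.

Let $s=\max(p,q)$. The $L^s(0,1)$-norms of the lacunary sums $\sum z_j\cos\pi k_jt$ and $\sum z_j\sin\pi k_jt$ are at most $C(\sum z_j^2)^{1/2}$ [17; Chap. V, §8]. Riemann sums converge uniformly for $z$ in the unit sphere of $R^M$. So we may fix $m$ so large that, on $\{1,\dots,m\}$,

(2.7) $\quad\|\sum_jz_j\varphi_j\|_{L^s}+\|\sum_jz_j\psi_j\|_{L^s}\le C(\sum_jz_j^2)^{1/2}$.

Let $\Sigma=\{1,\dots,m\}\times\{1,-1\}$. Give $\Sigma^n$ the uniform probability, with coordinates $(a_i,\sigma_i)$ and expectation $\mathbf E$. Khintchine's inequality in the $\sigma_i$, Minkowski's inequality in $L^{s/2}$ and (2.7) yield

(2.8) $\quad\|\sum_{i,j}z_{ij}\sigma_i\varphi_j(a_i)\|_{L^s}\le C(\sum_{i,j}z_{ij}^2)^{1/2}$.

Now we build the graph. Start with one arc, called active of level $0$. For $i=1,\dots,n$, replace each active arc of level $i-1$, say from $x$ to $x'$, by the following:

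- $m$ new nodes $x_1,\dots,x_m$;
- active arcs of level $i$ from $x$ to $x_a$, labelled $(a,1)$, and from $x_a$ to $x'$, labelled $(a,-1)$;
- rungs of level $i$ from $x_a$ to $x_{a+1}$, for $a<m$.

Each replacement can be drawn in a thin lens around the old arc, so the graph is planar. The active arcs of level $i$ correspond to the words $\omega\in\Sigma^i$. The final graph consists of the active arcs of level $n$ and of all the rungs.

Let $u\in L(X)$. If $\omega\in\Sigma^i$ goes from $x$ to $x'$, put

$$F_i(\omega)=2^i\big(u(x')-u(x)\big),\qquad V_{i+1}(\omega,a)=2^{i+1}\Big(u(x_a)-\frac{u(x)+u(x')}2\Big),$$

the latter for $i<n$. We regard $V_i$ as a function on $\Sigma^n$ which depends on the first $i-1$ letters and on $a_i$. Then $F_i=F_{i-1}+\sigma_iV_i$. The number $F_0$ and the functions $V_i$ can be prescribed freely, and they determine $u$ up to a constant.

Put $V_i'(\omega,a)=V_i(\omega,a+1)-V_i(\omega,a)$ for $a<m$, and $V_i'(\omega,m)=0$. Give the active arcs of level $n$ the weight $\lambda^p2^{np}(2m)^{-n}$, and the rungs of level $i$ the weight $2^{ip}(2m)^{1-i}/m$. This defines $N$, and

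(2.9) $\quad\|u\|_p^p=\lambda^p\,\mathbf E|F_0+\sum_i\sigma_iV_i|^p+\sum_i\mathbf E|V_i'|^p$.

For $z\in Z_p$, let $Az$ be given by $F_0=0$ and $V_i=\sum_jz_{ij}\varphi_j(a_i)$. Then $V_i'=-\sum_j\mu_jz_{ij}\psi_j(a_i)$, and $\|A\|\le C$ by (2.7)–(2.9).

For $u\in D_p(N)$, put $(Bu)_{ij}=\mathbf E[V_i\varphi_j(a_i)]$. Then $BA=\mathrm{id}$. By the orthogonality of martingale differences, and by summation by parts with (2.6), we have the two expressions

$$(Bu)_{ij}=\mathbf E[F_n\sigma_i\varphi_j(a_i)],\qquad\mu_j(Bu)_{ij}=-\mathbf E[V_i'\psi_j(a_i)].$$

Since $q\le s$, it follows from (2.8) and (2.7) by duality that

$$\Big(\sum_{i,j}(Bu)_{ij}^2\Big)^{1/2}\le C\|F_n\|_{L^p},\qquad\Big(\sum_j\mu_j^2(Bu)_{ij}^2\Big)^{1/2}\le C\|V_i'\|_{L^p}.$$

Thus $\|B\|\le C$ by (2.9).

To treat all exponents at once, we need the following form of these lemmas.

LEMMA 2.3. *Let $p_0\in(1,\infty)$, $p_0\ne2$, and let $\Gamma>0$. There is a finite planar network $N$ without multiple arcs such that $\gamma_p(D_{p_0}(N))>\Gamma$ for all $p$ near $p_0$.*

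PROOF. Apply Lemma 2.2 with the exponent $p_0$, choosing $\lambda$ and $n$ so that (2.2) holds. Keep all the parameters fixed. For $p$ near $p_0$, (2.2) still holds, and $Z_p$ is $2$-complemented in $Z_{p_0}$ by the identity map. Lemma 2.1 gives

$$\gamma_p(D_{p_0}(N))\ge M^{|1/2-1/p|}/(6C).$$

As $C$ depends only on $p_0$, it suffices to start with a large $M$.

THEOREM 2.4. *There is an infinite planar network $N$ such that $\gamma_p(D_p(N))=\infty$ for every $p\in(1,\infty)$ with $p\ne2$.*

PROOF. On a finite network the norm $\|\cdot\|_p$ depends continuously on $p$. By Lemma 2.3, for every integer $\Gamma$, each $p_0\ne2$ therefore has a neighbourhood on which $\gamma_p(D_p(N'))>\Gamma$ for one finite planar network $N'$. For each $\Gamma$, countably many of these neighbourhoods cover $(1,2)\cup(2,\infty)$. List all the resulting networks as $N_1,N_2,\dots$, and join each to the next by a single arc between their outer faces. Each $D_p(N_k)$ is $1$-complemented in $D_p(N)$: we extend a function by constants across the joining arcs, and return by restriction.

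In particular, for $q\neq2$ there is no constant within which Problem (1.1) can be solved by a linear rule on every finite planar network.

## 3. A plane domain whose Sobolev space is not $L^p$

Let $p_0\in(1,\infty)$, and let $N$ be a finite planar network without multiple arcs, with weight $c=r^{1-p_0}$. By Fáry's theorem we may draw it with straight arcs. After a rotation, it has a unique lowest node $o$.

Around each node $x$ put an open disc $\Delta_x$ of radius $\rho$. Shorten each arc $y$ by $\rho/2$ at both ends, and let $\ell(y)$ be the remaining length. Choose $\rho$ so small that the closed discs are disjoint, that each meets only the arcs at its centre, and that

(3.1) $\quad\rho<\ell(y)/3$ and $|Y|\,(\rho/\ell(y))^{p-1}\le1$ for all $y\in Y$ and $p\ge(1+p_0)/2$.

Let $S_y$ be the open rectangle whose axis is the shortened arc and whose width is

$$b(y)=\varepsilon c(y)\ell(y)^{p_0-1}.$$

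Take $\varepsilon$ so small that $b(y)<\rho$, that the closed rectangles are disjoint, and that each meets only the two discs at its ends. Let $O$ be the union of the discs and rectangles, and put

$$[u]_p=\Big(\sum_yb(y)\ell(y)^{1-p}|\delta u(y)|^p\Big)^{1/p}.$$

This depends continuously on $p$, and $[u]_{p_0}=\varepsilon^{1/p_0}\|u\|_{p_0}$.

For $u\in L(X)$, let $Ju$ be the continuous function on $O$ which equals $u(x)$ on $\Delta_x$ and on the adjoining third of each rectangle, and is affine on the middle third of each rectangle. For a function $U$ on $O$, let $PU(x)$ be its mean over $\Delta_x$. Both maps preserve constants, and $PJ=\mathrm{id}$.

LEMMA 3.1. *For $p$ near $p_0$,*

$$\|\nabla Ju\|_{L^p(O)}\le3[u]_p,\qquad[PU]_p\le C\|\nabla U\|_{L^p(O)},$$

*where $C$ depends only on $p_0$.*

PROOF. The first inequality follows from $\int_O|\nabla Ju|^p=3^{p-1}[u]_p^p$.

Let $y$ have ends $x$ and $x'$, and let $U_{y,x}$ be the mean of $U$ over the end side of $S_y$ lying in $\Delta_x$. Integration along $S_y$ and Hölder's inequality give

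$$b(y)\ell(y)^{1-p}|U_{y,x}-U_{y,x'}|^p\le\int_{S_y}|\nabla U|^p.$$

The end side is part of a chord of $\Delta_x$ at distance $\rho/2$ from the centre. The trace and Poincaré inequalities in the disc give

$$b(y)|U_{y,x}-PU(x)|^p\le\int_{\rm chord}|U-PU(x)|^p\le C\rho^{p-1}\int_{\Delta_x}|\nabla U|^p.$$

Multiply the last inequality by $\ell(y)^{1-p}$, sum over the arcs and their ends, and use (3.1). The triangle inequality then gives the assertion.

PROOF OF THEOREM 1.1. Combine Lemmas 2.3 and 3.1 with the covering argument of Theorem 2.4. We obtain networks $N_k$, domains $O_k$, compact intervals $I_k\subset(1,\infty)$ and numbers $\Gamma_k$ with the following properties.

(a) For each $p\ne2$, $\sup\{\Gamma_k;\ p\in I_k\}=\infty$.

(b) For $p\in I_k$, the space $Z_{k,p}$ of functions on $N_k$ modulo constants, with the norm $[\cdot]_p$, satisfies

$$\gamma_p(Z_{k,p})\ge\Gamma_k\|J\|\|P\|.$$

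Here $J$ and $P$ are regarded as operators between $Z_{k,p}$ and $D_p(O_k)$.

Normalize functions on $N_k$ by $u(o)=0$. Shrinking $O_k$ by a factor $t$, with $Z_{k,p}$ kept fixed, leaves $\|J\|\|P\|$ unchanged and multiplies $\|Ju\|_{L^p}/\|\nabla Ju\|_{L^p}$ by $t$. Since $Z_{k,p}$ is finite dimensional and $I_k$ is compact, we may assume that $\operatorname{diam}O_k<2^{-k}$ and

(3.2) $\quad\|Ju\|_{L^p}\le\|\nabla Ju\|_{L^p}$ for $p\in I_k$.

The closure of $O_k$ has a unique lowest point, which lies on the boundary of $\Delta_o$. Translate $O_k$ so that its closure lies in the strip $(2^{-k},2^{1-k})\times R$ and so that $O_k$ meets the lower half-plane in a small cap of $\Delta_o$ only. Put

$$\Omega=\big((0,1)\times(-1,0)\big)\cup\bigcup_kO_k.$$

This is a bounded domain, and away from the origin its boundary is as stated.

Since $Ju=0$ on $\Delta_o$, its extension by zero belongs to $W^{1,p}(\Omega)$. Restriction to $O_k$ followed by $P$ is a left inverse of this extension. By (3.2), $Z_{k,p}$ is $2\|J\|\|P\|$-complemented in both $W^{1,p}(\Omega)$ and $D_p(\Omega)$ for $p\in I_k$. By (b), both spaces have $\gamma_p\ge\Gamma_k/2$. By (a), both have $\gamma_p=\infty$ for every $p\neq2$.

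## 4. Linear extension on a planar network

Although Problem (1.1) has no good linear solution on planar networks, the extension problem has one. We use the following theorem of Calinescu, Karloff and Rabani [3], in the form stated in [4; Theorem 2.2 and the sentence after it].

*There is an absolute constant $C_0$ with the following property. Let a finite connected planar graph have non-negative arc lengths and path distance $d$, and let $X_0$ be a nonempty set of nodes. Then there is a random map $\theta:X\to X_0$, equal to the identity on $X_0$, such that $\mathbf E\,d(\theta x,\theta x')\le C_0\,d(x,x')$ for all $x,x'\in X$.*

THEOREM 4.1. *Let $N$ be a finite planar network and $\emptyset\ne X_0\subset X$. There is a linear map $T:L(X_0)\to L(X)$ such that $Tg=g$ on $X_0$ and*

$$\|T(u|_{X_0})\|_p\le C_0\|u\|_p\quad\text{for all }u\in L(X).$$

PROOF. By a routing we mean a map $\theta:X\to X_0$ fixing $X_0$, together with a simple path, possibly trivial, for each arc $y$, joining the images of the ends of $y$. There are finitely many routings. For a probability $\pi$ on them, put $T_\pi g=\mathbf E[g\circ\theta]$, and let $\Phi_\pi(y,y')$ be the probability that the path of $y$ contains $y'$. Then

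(4.1) $\quad|\delta T_\pi(u|_{X_0})(y)|\le\sum_{y'}\Phi_\pi(y,y')|\delta u(y')|$.

For $h\ge0$ on $Y$ with $\sum_yc(y)h(y)=1$, put

$$\Psi(\pi,h)=\sum_yc(y)\Big(\sum_{y'}\Phi_\pi(y,y')h(y')^{1/p}\Big)^p.$$

This function is continuous, and convex in $\pi$. It is concave in $h$, by the reverse Minkowski inequality for the exponent $1/p$.

Given $h$, apply the quoted theorem to the lengths $h^{1/p}$ and use shortest paths. We get a $\pi$ with $\Phi_\pi h^{1/p}\le C_0h^{1/p}$, so that $\Psi(\pi,h)\le C_0^p$. By the minimax theorem, a single $\pi$ satisfies $\Psi(\pi,h)\le C_0^p$ for all $h$. For non-constant $u$, take $h=|\delta u|^p/\|u\|_p^p$ and use (4.1). Since $T_\pi$ preserves constants, $T=T_\pi$ is the required map.

For trees, extension theorems with constants depending on $p$ were proved by Fefferman and Klartag [6] in the radially symmetric binary case, and in [18] and [19] in general. For $p=1$ the above exchange of lengths and weights is the one used in [4]. Related devices for $p$-norms appear in [2] and [5].

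## 5. Finitely connected domains

In this section $\Omega$ is a bounded plane domain. We use its Whitney decomposition into closed dyadic squares $Q$ of side $s(Q)$ [15; Chap. VI]. Thus

$$\operatorname{diam}Q\le\operatorname{dist}(Q,\partial\Omega)\le4\operatorname{diam}Q,$$

and the sides of touching squares have ratio at most $4$. Let $\{\chi_Q\}$ be the associated smooth partition of unity. We have $|\nabla\chi_Q|\le C/s(Q)$, and $\chi_Q$ vanishes outside the squares touching $Q$. For a function $u$ on the set of squares, put

$$Eu=\sum_Qu(Q)\chi_Q.$$

Let $H_q(\Omega)$ be the closure of $\{\nabla\psi;\ \psi\in C_c^\infty(\Omega)\}$ in $L^q(\Omega;R^2)$. Following Strang [16], we treat flows without sources by means of stream functions $\psi$. The estimate (5.1) below is a form of the pointwise Hardy inequality (cf. [8]).

LEMMA 5.1. *If $\Omega$ is finitely connected, then $H_q(\Omega)$ is complemented in $L^q(\Omega;R^2)$. If $\Omega$ is simply connected, the norm of the projection is bounded in terms of $q$ alone.*

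PROOF. Let $\Omega'$ be obtained by adding to $\Omega$ those components of its complement which are single points. If $\psi\in C_c^\infty(\Omega')$ vanishes at these points, then cutting it off near them shows that $\nabla\psi\in H_q(\Omega)$. So $H_q(\Omega)$ has finite codimension in $H_q(\Omega')$, and we may assume that $\Omega=\Omega'$.

There is then $\kappa\in(0,1]$ such that every circle with centre on $\partial\Omega$ and radius less than $\kappa\operatorname{diam}\Omega$ meets $R^2-\Omega$. If $\Omega$ is simply connected, we can take $\kappa=1$. The constants $C$ below depend only on $q$ and $\kappa$.

For each $Q$, take a nearest point $z_Q\in\partial\Omega$. For $0<\rho<\kappa s(Q)$, let $z(\rho)=z_Q+\rho e^{i\vartheta}$, where $\vartheta\ge0$ is the least angle for which this point is outside $\Omega$. Let $\nu_Q$ be the image of normalized Lebesgue measure under this Borel map. It is a probability measure on $R^2-\Omega$ which gives mass at most $C\rho/s(Q)$ to every disc of radius $\rho$. Let $B_Q$ be the disc of radius $8s(Q)$ concentric with $Q$. It contains the support of $\nu_Q$ and all the squares touching $Q$.

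Fix $t=(1+q)/2$ and $t'=t/(t-1)$. For $\psi\in C_c^\infty(R^2)$, put

$$u(Q)=\int\psi\,d\nu_Q,\qquad h=\big(\mathcal M(|\nabla\psi|^t)\big)^{1/t},$$

where $\mathcal M$ is the non-centred Hardy–Littlewood maximal operator. We claim that

(5.1) $\quad|\psi(z)-u(Q)|\le Cs(Q)h(z)$ for $z\in B_Q$.

By scaling we may take $s(Q)=1$. Let $\bar\psi$ be the mean of $\psi$ over $B_Q$. The standard potential estimate gives

(5.2) $\quad|\psi(z)-\bar\psi|\le C\int_{B_Q}|\nabla\psi(\zeta)|\,|z-\zeta|^{-1}d\zeta\le Ch(z)$ for $z\in B_Q$.

Put $k(\zeta)=\int|z-\zeta|^{-1}d\nu_Q(z)$, and define $\beta$ by $3/(2t')+\beta/t=1$. Then $\beta<1$, so $\int|z-\zeta|^{-\beta}d\nu_Q(z)\le C$ for $\zeta\in B_Q$. By Hölder's inequality,

$$k(\zeta)^{t'}\le C\int|z-\zeta|^{-3/2}d\nu_Q(z),$$

and hence $\|k\|_{L^{t'}(B_Q)}\le C$. Integrating the first inequality of (5.2) against $\nu_Q$, we get

$$|u(Q)-\bar\psi|\le C\|\nabla\psi\|_{L^t(B_Q)}\le C\inf_{B_Q}h.$$

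Together with (5.2), this proves (5.1).

Put $\Pi\psi=\psi-Eu$ on $\Omega$, and let $d$ be the distance to $\partial\Omega$. Since $\sum\chi_Q=1$ and $\sum\nabla\chi_Q=0$, (5.1) gives $|\Pi\psi|/d+|\nabla Eu|\le Ch$. As $t<q$, the maximal theorem yields

$$\|\Pi\psi/d\|_{L^q(\Omega)}+\|\nabla\Pi\psi\|_{L^q(\Omega)}\le C\|\nabla\psi\|_{L^q(R^2)}.$$

Multiply $\Pi\psi$ by $\min\{1,(jd-1)^+\}$ and let $j\to\infty$. Since $\Pi\psi/d\in L^q$, the gradients converge, and so $\nabla\Pi\psi\in H_q(\Omega)$. If $\psi\in C_c^\infty(\Omega)$, then $u=0$ and $\Pi\psi=\psi$.

Thus $\nabla\psi\mapsto\nabla\Pi\psi$ extends to a bounded operator $H_q(R^2)\to H_q(\Omega)$ which fixes $H_q(\Omega)$. The Riesz transforms give a bounded projection of $L^q(R^2;R^2)$ onto $H_q(R^2)$. Extension by zero, followed by these two operators, is the required projection.

The space $W^{1,p}(\Omega)$ need not reduce to $D_p(\Omega)$, since Poincaré's inequality may fail on $\Omega$. The next lemma deals with this, and does not use finite connectivity.

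LEMMA 5.2. *For every bounded plane domain, the map $U\mapsto(U,\nabla U)$ from $W^{1,p}(\Omega)$ into $L^p(\Omega)\oplus D_p(\Omega)$ has a bounded linear left inverse.*

PROOF. Here the constants may depend on $\Omega$ and $p$. Take the Whitney squares as nodes. Join $Q$ and $Q'$ if they share a segment, with weight $\min(s(Q),s(Q'))^{2-p}$. Two squares which touch only at a corner are both joined to a third square at that corner. So we obtain a connected planar network.

Put $|u|^p=\sum_Qs(Q)^2|u(Q)|^p$, and let $AV(Q)$ be the mean of $V$ over $Q$. The properties of $\chi_Q$ and Jensen's inequality give

(5.3) $\quad\|Eu\|_{L^p}\le C|u|,\qquad\|\nabla Eu\|_{L^p}\le C\|u\|_p,\qquad|AF|\le\|F\|_{L^p}$.

Poincaré's inequality on a square and on a pair of adjacent squares gives

(5.4) $\quad\|AV\|_p+\|V-EAV\|_{L^p}\le C\|\nabla V\|_{L^p}$.

For a function $g$ on the squares, put

$$\mathcal K(g)=\inf_u\big(|u-g|^p+\|u\|_p^p\big)^{1/p}.$$

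We claim that there is a linear map $T$, defined on $\{g;\ \mathcal K(g)<\infty\}$, with

(5.5) $\quad|Tg-g|^p+\|Tg\|_p^p\le C_0^p\,\mathcal K(g)^p$.

Take an exhaustion by finite connected subnetworks. In each of them attach to every node $Q$ a new pendant node, by an arc of weight $s(Q)^2$, and prescribe the value $g(Q)$ there. The enlarged network is still planar. Theorem 4.1, with $X_0$ the set of pendant nodes, gives linear maps $T_j$ which satisfy (5.5) with the sums on the left restricted to the $j$-th subnetwork. In particular $T_jg(Q)$ is bounded in $j$ for each $Q$. Let $Tg(Q)$ be its limit along a fixed free ultrafilter. Then $T$ is linear, and (5.5) follows by passing to the limit in finite partial sums. By (5.5), $T$ fixes the constants.

Now let $F\in L^p(\Omega)$ and $V\in D_p(\Omega)$. Put

$$g=A(F-V),\qquad U=V+ETg.$$

Taking $u=-AV$, we see that $\mathcal K(g)\le C(\|F\|_{L^p}+\|\nabla V\|_{L^p})$. The function $U$ does not change when a constant is added to $V$, and $U=F$ when $V=F$. Moreover

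$$\nabla U=\nabla V+\nabla ETg,\qquad U=(V-EAV)+EAF+E(Tg-g).$$

By (5.3)–(5.5), $\|U\|_{W^{1,p}}\le C(\|F\|_{L^p}+\|\nabla V\|_{L^p})$. Thus $(F,V)\mapsto U$ is the required left inverse.

PROOF OF THEOREM 1.2. Rotate the vectors of all the fields in $H_q(\Omega)$ by a right angle. The annihilator of the resulting space is the space of curl-free fields in $L^p(\Omega;R^2)$. By Lemma 5.1 it is complemented, with a bound depending only on $p$ if $\Omega$ is simply connected.

A curl-free field is a gradient exactly when its periods around the finitely many holes vanish. So $D_p(\Omega)$ is a closed subspace of finite codimension in the curl-free fields, and is equal to that space in the simply connected case. This proves (i).

By (i) and Lemma 5.2, $W^{1,p}(\Omega)$ is isomorphic to a complemented subspace of $L^p(0,1)$. Let $Q_0$ be an open square whose closure lies in $\Omega$. Extension with a cut-off, followed by restriction, shows that $W^{1,p}(Q_0)$ is complemented in $W^{1,p}(\Omega)$. The space $W^{1,p}(Q_0)$ is isomorphic to $L^p(0,1)$ [12]. Since $L^p(0,1)$ is isometric to the $\ell^p$-sum of countably many copies of itself, Pełczyński's decomposition method gives (ii).

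REMARK 5.3. The holes of the domain in Theorem 1.1 are countable in number and accumulate at a single point. So finite connectivity in Theorem 1.2 cannot be weakened to countable connectivity. We do not know whether $W^{1,p}(\Omega)$ has an unconditional basis for every plane domain.
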